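# How Small Can the Damping Be? A Sharp Window for Unit-wise Natural Gradient Descent in Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradient descent (NGD) with approximate Fisher information is usually analyzed in the zero damping limit, where its update becomes isotropic in function space. We ask whether the damping can be too small, and answer this for the unit-wise approximation in deep ReLU networks of width $M$. With damping $M^{-\varepsilon}$, the network reproduces the training dynamics of exact NGD if and only if $1<\varepsilon<3$. Throughout this window we also determine the test prediction, which is an explicit average of kernel interpolants on random subsets of the training samples. At damping $O(M^{-3})$ the isotropic condition still holds, but a few units with almost vanishing gradients destroy the linearization. Without damping, the test coefficient matrix converges to a Cauchy law, and the expected training loss after one step diverges with the width. Thus isotropy alone does not guarantee fast convergence.

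## 1 Introduction

Natural gradient descent [2] preconditions the gradient by the inverse Fisher information matrix (FIM). In large networks the FIM is replaced by a structured approximation, and a damping term $\rho$ is added before inversion. The unit-wise approximation keeps one block for each unit [3–5].

Karakida and Osawa [1] explained the success of such approximations by an *isotropic condition*: at zero damping, the update acts on the training error as a multiple of the identity. They established this condition for layer-wise and unit-wise FIMs. For layer-wise FIMs they also derived the test prediction, while for the unit-wise FIM they left open whether an analytical form exists. In this picture, damping is an error term that one would like to remove.

In this paper, we ask whether removing it is harmless. The question is specific to small blocks. A layer-wise block has a Gram matrix that concentrates around a positive definite limit. A unit-wise block is inverted by dividing by the backpropagated signal of one unit, and among $M$ units some signals are very close to zero.

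We analyze the actual nonlinear network, at any depth $L\ge3$, with the FIM recomputed at every step and without a gradient independence assumption. At the learning rate prescribed in [1], we obtain the following picture.

| Damping | Isotropic condition | Behavior of the network |
|---|---|---|
| $M^{-\varepsilon}$, $\varepsilon<1$ | fails | does not move |
| $M^{-1}$ | fails | first step falls short of exact NGD |
| $M^{-\varepsilon}$, $1<\varepsilon<3$ | holds | training dynamics of exact NGD, explicit test prediction |
| $O(M^{-3})$ | holds | random error of order one after one step |
| $o(M^{-3})$, including $0$ | holds | expected loss after one step diverges |

The first row shows that the damping range in [1, Theorem 5.1] needs a correction. The third row recovers the dynamics stated there, for a fixed number of steps, in the largest possible range of exponents.

## 2 Related work

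The neural tangent kernel (NTK) describes gradient descent in wide networks [6, 7]. Fast convergence of NGD in this regime was shown for shallow networks in [8, 9] and extended to deep networks and approximate FIMs in [1].

Later studies determined how the damping should scale with the width. Ishikawa and Karakida [10] treated K-FAC and Shampoo through the first update, with damping comparable to the eigenvalues of the preconditioner. Riedl et al. [11] proved an infinite-width limit for finitely many regularized Newton steps in shallow networks, with damping comparable to the NTK. For unit-wise blocks, the analogous scale is $\rho\asymp M^{-1}$. We study the whole range below this scale and locate a second threshold.

Our proof uses Gaussian conditioning [12, 13], in an exact finite-width form with auxiliary Gaussians as in Li and Wei [14]. Limit theorems of this type cover entry-wise adaptive optimizers [15] and discontinuous nonlinearities [16]. They concern fixed nonlinearities, whereas ours approaches the non-integrable function $1/\tau$ and must be resolved almost down to the spacing $1/M$ between units.

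Stable limits of wide networks are known for heavy-tailed initial weights [17]. Here the weights are Gaussian and the optimizer creates the heavy tail. The probabilistic mechanisms are classical: Gaussian ratios are Cauchy (see [18] for correlated sums), and stable laws arise as Poisson series [19].

## 3 Preliminaries

### 3.1 Model and kernels

We consider a network of depth $L\ge3$ with hidden widths $M$, a scalar output and $\phi(u)=\max(u,0)$:
$$
u_1=W_1x,\qquad h_l=\phi(u_l),\qquad u_{l+1}=W_{l+1}h_l/\sqrt M,\qquad f=u_L .
$$
The initial weights are independent $\mathcal N(0,1)$. The training inputs $X=(x_1,\dots,x_N)$ are linearly independent, as in [1, Section 5]. The test input $x_0$ is not a scalar multiple of a training input. Input norms are arbitrary, so by homogeneity any weight variance is covered. The data and the depth are fixed as $M\to\infty$.

The loss is $\mathcal L=|g|^2/(2N)$ with $g=f(X)-y$. We normalize the backpropagated signals as
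$$
\tau_{L-1}=a:=W_L^\top,\qquad z_l=1\{u_l>0\}\odot\tau_l,\qquad \tau_{l-1}=W_l^\top z_l/\sqrt M ,
$$
so that $\partial f/\partial u_l=z_l/\sqrt M$.

Put $Q_1(x,x')=x^\top x'$ and $T_{L-1}=1$. With $U_l\sim\mathcal N(0,Q_l)$, define
$$
Q_{l+1}(x,x')=\mathbb E\,\phi(U_l(x))\phi(U_l(x')),\qquad T_{l-1}(x,x')=T_l(x,x')\,\mathbb P\big(U_l(x)>0,\,U_l(x')>0\big).
$$
The kernel $Q_1$ is positive definite on $X$. The kernels $Q_l$ ($l\ge2$) and $T_l$ ($l\le L-2$) are positive definite on all $N+1$ inputs. For $Q_2$, this holds because the functions $w\mapsto\phi(w^\top x_n)$ have kinks on different hyperplanes. In later layers every sign pattern of $U_l$ has positive probability, which gives the remaining claims by induction and the Schur product theorem.

### 3.2 Unit-wise NGD

Let $J$ be the Jacobian on $X$, and let $J_{l,i}$ be its part for the incoming weights of unit $i$ in layer $l$. Unit-wise NGD is
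$$
\theta_{t+1}=\theta_t-\eta\,G_t^{-1}\nabla_\theta\mathcal L(\theta_t),\qquad G_t=\operatorname{blockdiag}\big(J_{l,i}^\top J_{l,i}/N\big)+\rho I .
$$
At $\rho=0$ we use the pseudo-inverse, which gives the limit of the update as $\rho\downarrow0$. Following [1], we take
$$
\eta=c/\alpha,\qquad \alpha=M(L-1)/2,
$$
with a constant $c>0$. The coefficient matrix is $\bar\Theta(x',X)=J_0(x')G_0^{-1}J_0^\top/N$. The isotropic condition means $\bar\Theta(X,X)/\alpha\to I$. It suggests the dynamics of exact NGD,
$$
f_t(X)=y+(1-c)^t\big(f_0(X)-y\big)+o_P(1), \tag{1}
$$
where $o_P(1)$ tends to zero in probability over the initialization.

### 3.3 Overview of the two thresholds

The following order estimate only motivates the results. Put
$$
s=\sqrt{NM\rho}.
$$
A unit with backpropagated signal $\tau$ changes its pre-activation by about $M^{-1/2}\tau/(\tau^2+s^2)$. Isotropy requires a typical unit to be unaffected by the damping, that is, $s\ll1$. On the other hand, $\tau$ has positive density at zero, so the mean squared change over a layer is of order $1/(Ms)$. The features stay close to their initial values only if $Ms\gg1$. Together these give $M^{-3}\ll\rho\ll M^{-1}$.

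Inside this window the parameters travel a distance of order $s^{-1/2}\to\infty$. The usual NTK argument, which works in a bounded ball around the initialization, is therefore unavailable.

## 4 Fast convergence inside the window

Let $S=\{1\le m\le N:U_l(x_m)>0\}$ be the set of training samples that activate a random unit of layer $l$. Define
$$
w_{l,n}(x')=1\{U_l(x')>0,\ n\in S\}\,\big(Q_l(x',S)Q_l(S,S)^{-1}\big)_n,\qquad R_l(x',x)=\frac{T_l(x',x)}{T_l(x,x)},
$$
and
$$
K(x',x_n)=\frac{2}{L-1}\sum_{l=1}^{L-1}R_l(x',x_n)\,\mathbb E\,w_{l,n}(x'). \tag{2}
$$
Since $w_{l,n}(x_m)=\delta_{mn}1\{n\in S\}$, we have $K(X,X)=I$.

**Theorem 4.1.** *Let $\rho=M^{-\varepsilon}$ with $1<\varepsilon<3$. Fix $t\ge1$, with $t\le2$ if $c=1$. Then, for $x'\in\{x_0,\dots,x_N\}$,*
$$
f_t(x')=f_0(x')+\big(1-(1-c)^t\big)K(x',X)\big(y-f_0(X)\big)+o_P(1). \tag{3}
$$
*In particular, (1) holds, and $c=1$ fits the training samples in one iteration.*

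The proof is given in Sections A and B and has three parts. First, we write every unit exactly as a function of its own Gaussian vector and finitely many shared coefficients. Second, a uniform law of large numbers replaces averages over units by Gaussian integrals. Third, we show that training does not accumulate units near $\tau=0$. The reason is that each step revives some units that were inactive on all samples, and these inject fresh Gaussian noise into the layer below.

**Prediction on test samples.** Each unit in (2) performs kernel interpolation on the samples that activate it, and contributes only if the test input activates it too. The contribution of sample $n$ is then discounted by
$$
R_l(x',x_n)=\prod_{k=l+1}^{L-1}(1-\vartheta_k/\pi),
$$
where $\vartheta_k$ is the angle between $x'$ and $x_n$ in the kernel $Q_k$. Layer-wise NGD averages estimators over layers [1]. Unit-wise NGD also averages over random subsamples of the data.

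The upper end of the window is sharp.

**Proposition 4.2.** *Let $\rho=M^{-\varepsilon}$. If $\varepsilon<1$, then $f_t(X)=f_0(X)+o_P(1)$ for every fixed $t$. If $\varepsilon=1$, then $f_1(X)=f_0(X)-cHg_0+o_P(1)$ for a deterministic symmetric matrix $H$ whose eigenvalues are all less than $1$.*

Theorem 5.1 of [1] asserts (1) for $0<\varepsilon<1/12$, which Proposition 4.2 rules out. The discrepancy comes from [1, Lemma C.2], where $\rho\to0$ is taken at fixed width. A hidden unit's block is of order $1/M$, so that lemma does not apply when $\rho\gg1/M$.

## 5 Breakdown below the window

### 5.1 Cauchy limit of the coefficient matrix

Define
$$
\Gamma(x_0,x_n)=\frac2{L-1}\sum_{l=1}^{L-2}\sqrt{1-R_l(x_0,x_n)^2}\;\mathbb E|w_{l,n}(x_0)| .
$$

**Theorem 5.1.** *The isotropic condition holds in probability whenever $\rho=o(1/M)$. At $\rho=0$,*
$$
\big(\bar\Theta(x_0,x_n)/\alpha\big)_{n=1}^N\ \Longrightarrow\ \big(K(x_0,x_n)+\Gamma(x_0,x_n)\,\mathcal C_n\big)_{n=1}^N ,
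$$
*where the $\mathcal C_n$ are independent standard Cauchy variables.*

The event $S=\{n\}$ shows that $\Gamma(x_0,x_n)>0$ whenever $L\ge4$. For $L=3$ the same holds, for example, if $x_0\notin\operatorname{span}X$ and $x_0^\top x_n\ne0$. Thus the undamped test matrix considered in [1] generally has no deterministic limit. Its Cauchy location parameter is the kernel $K$ of Theorem 4.1.

### 5.2 Isotropy without fast convergence

In the linearized model, the Cauchy noise is invisible on the training samples. In the actual network, the same exceptional units also spoil the training error.

**Theorem 5.2.** *Let $0\le\rho=O(M^{-3})$, $c>0$ and $1\le n\le N$.*

*(i) For both $y^*=y_n$ and $y^*=y_n+(1-c)(f_0(x_n)-y_n)$,*
$$
\lim_{\delta\downarrow0}\ \limsup_{M\to\infty}\ \mathbb P\big(|f_1(x_n)-y^*|\le\delta\big)=0 .
$$

*(ii) If $\rho=o(M^{-3})$, there is $c_0>0$ such that, for all $\Lambda\ge1$,*
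$$
\liminf_{M\to\infty}\mathbb P\big(|f_1(x_n)-y_n|>\Lambda\big)\ge c_0/\Lambda .
$$
*In particular, $\mathbb E\,\mathcal L(\theta_1)\to\infty$.*

The proofs are given in Section C. A Poisson number of units have signals of order $1/M$, and one step gives them activations of order $\sqrt M$. These change the pre-activations of the next layer by order one. Decreasing the constant $c$ does not remove the effect.

**Corollary 5.3.** *For $\rho=M^{-\varepsilon}$, Eq. (1) holds for all $t$ allowed in Theorem 4.1 if and only if $1<\varepsilon<3$. Outside this range it already fails at $t=1$.*

## 6 Conclusion and future directions

We determined the damping exponents for which unit-wise NGD matches exact NGD on the training samples, and the function that it then learns. Isotropy sets the upper end of the window. The smallest backpropagated signals set the lower end, which the isotropic condition does not detect.

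Our results concern bias-free ReLU networks with one output and a fixed number of steps. Bounds uniform in time, and further iterations after the fit at $c=1$, remain open. It would also be useful to find how the window depends on the sample size and on the activation function.

# Supplementary Materials

## A General formulation

For $v\in\mathbb R^M$, write $\langle v\rangle=M^{-1}\sum_iv_i$ and $\|v\|_p=\langle|v|^p\rangle^{1/p}$, with entry-wise operations inside $\langle\cdot\rangle$. The Euclidean norm is $|\cdot|$. Superscripts denote time. We put $h_0=\sqrt Mx$, $\langle h_0(x)h_0(x')\rangle=x^\top x'$ and $\bar c=\eta M=2c/(L-1)$.

We write $A\prec B$ if, for each $\delta>0$, $|A|\le M^\delta B$ with probability tending to one. We write $A\succ B$ for $B\prec A$. A quantity is *negligible* if it is $\prec M^{-\delta}$ for some $\delta>0$. The symbol $\lesssim$ hides constants.

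### A.1 Update of one unit

Let $\hat Q_l^t$ be the matrix $\langle h_{l-1}^t(x_m)h_{l-1}^t(x_n)\rangle$. For a hidden unit, put $Z=\operatorname{diag}(z_{l,i}^t(x_m))_m$. Then $J_{l,i}J_{l,i}^\top=Z\hat Q_l^tZ/M$, and the push-through identity gives
$$
W_l^{t+1}-W_l^t=-\frac{\bar c}M\sum_mv_{l,m}^t\,h_{l-1}^t(x_m)^\top,\qquad (v_{l,m,i}^t)_m=Z(Z\hat Q_l^tZ+s^2I)^{-1}g_t. \tag{S.1}
$$
The increment $a^{t+1}-a^t$ is a linear combination of the $h_{L-1}^t(x_m)$. Its Euclidean norm is $\lesssim|g_t|/M$ when $\hat Q_L^t$ is close to $Q_L$.

**Lemma A.1.** *Let $Q$ have eigenvalues in $[1/C,C]$, and let $Z=\operatorname{diag}(1\{m\in S\}\tau_m)$. The $n$-th column of $Z(ZQZ+s^2I)^{-1}$ is*
$$
\beta\,\frac{\tau_n}{\tau_n^2+s^2\beta_n},
$$
*where $\beta=0$ if $n\notin S$. For $n\in S$, the vector $\beta$ depends only on $Q$, $S$, $s$ and $(\tau_m^2)_{m\ne n}$, and satisfies*
$$
|\beta|\le C,\qquad \beta_n\ge1/C,\qquad |\beta-Q(S,S)^{-1}\mathbf e_n|\lesssim\sum_{m\ne n}\min(1,s^2/\tau_m^2).
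$$
*Vectors indexed by $S$ are extended by zero.*

*Proof.* Suppose all $\tau_m\ne0$. On $S$ the matrix equals $(Q(S,S)+s^2Z^{-2})^{-1}Z^{-1}$. Let $D$ be $s^2Z^{-2}$ with its $n$-th entry set to zero. The Sherman–Morrison formula gives the claim with $\beta=(Q(S,S)+D)^{-1}\mathbf e_n$. We have $\beta_n\ge1/Q_{nn}$, and the last bound follows from the resolvent identity. For $s>0$, zero entries follow by continuity. ∎

### A.2 Exact Gaussian representation

Fix a final time. At time $0$ we run the forward and backward passes on $x_0,x_1,\dots,x_N$, in this order within each layer. At intermediate times we run both passes on $X$. At the final time we run only the forward pass, including $x_0$. By (S.1), each square matrix $W=W_l^0$ enters only through finitely many products $Wh$ and $W^\top z$.

**Lemma A.2.** *There are independent standard Gaussian vectors $\xi_k,\zeta_j\in\mathbb R^M$, one for each product and each independent of all earlier computations, such that*
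$$
Wh/\sqrt M=\sum_k\mathsf c_k(h)\,\xi_k+e,\qquad \|e\|_2\prec\max_j|\langle\zeta_jh\rangle|+M^{-1/2}\|h\|_2 .
$$
*Here $\mathsf c(h)$ is the coordinate vector of $h/\sqrt M$ in the Gram–Schmidt basis of the vectors multiplied by $W$. The vector $e$ is a linear combination of vectors previously multiplied by $W^\top$. The same holds for $W^\top z$ with $\xi$ and $\zeta$ exchanged.*

*Proof.* Let $\mathsf u_k$ and $\mathsf v_j$ be the two Gram–Schmidt bases, and let $\gamma_{jk}$ be auxiliary standard normals. Given earlier computations, the restriction of $W$ between the orthogonal complements of the directions already used is standard Gaussian. If $P$ projects onto the earlier $\mathsf v_j$, then $PW\mathsf u_k$ is already known, and
$$
\xi_k:=(I-P)W\mathsf u_k+\sum_{j\text{ earlier}}\gamma_{jk}\mathsf v_j
$$
is standard Gaussian and independent of the past. Define $\zeta_j$ symmetrically. A product that adds no new direction receives a dummy Gaussian with coefficient zero.

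If $j$ precedes $k$, then $\mathsf v_j^\top W\mathsf u_k=\zeta_j^\top\mathsf u_k$. Otherwise $\zeta_j^\top\mathsf u_k=\gamma_{jk}$. Hence
$$
W\mathsf u_k=\xi_k+\sum_j\mathsf v_j(\zeta_j^\top\mathsf u_k-\gamma_{jk}).
$$
Multiply by $\mathsf c_k(h)$, sum over $k$, and use $\|\mathsf v_j\|_2=M^{-1/2}$. ∎

Attach to layer $l$ the vectors $\xi$ of $W_l^0$ and the vectors $\zeta$ of $W_{l+1}^0$. In layer $1$ the $\xi$ are the columns of $W_1^0$. In layer $L-1$ the only $\zeta$ is $a^0$. Omitting the layer index, we obtain
$$
u^t(x)=\bar u^t(x)+\sum_{j<t}\sum_{n=1}^N\kappa_{j,n}+e^t(x),\qquad \tau^t(x)=\bar\tau^t(x)+\tilde e^t(x). \tag{S.2}
$$
Here $\bar u$ is linear in $\xi$ and $\bar\tau$ is linear in $\zeta$. The term $e^t$ is a linear combination of the $z^j$ with $j<t$, and vanishes in layer $1$. The term $\tilde e^t$ is a linear combination of the $h^j$ with $j\le t$, and includes the effect of $W_{l+1}^t-W_{l+1}^0$. The unit's own updates contribute
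$$
\kappa_{j,n}=-\frac{\bar c\,g_{j,n}}{\sqrt M}\,(q^\top\beta)\,\frac{\tau^j(x_n)}{\tau^j(x_n)^2+s^2\beta_n},\qquad q_m=\langle h_{l-1}^j(x_m)h_{l-1}^t(x)\rangle, \tag{S.3}
$$
with $\beta$ from Lemma A.1 at time $j$. We write $\kappa$ for their sum.

### A.3 Uniform law of large numbers

Let $\omega_i$ collect the $i$-th entries of all $\xi$ and $\zeta$ of a layer. The $\omega_i$ are i.i.d. standard Gaussian vectors of fixed dimension. By (S.2), every vector in the layer has the form $(F(\omega_i))_i$. The function $F$ is built from boundedly many arithmetic operations and sign tests, with random coefficients shared by all units.

We use the same symbol for the vector and for $F$. We write $\mathsf E$ and $\mathsf P$ for integration over a fresh Gaussian $\omega$ *with the coefficients frozen*. Under $\mathsf P$, the families $\bar u$ and $\bar\tau$ are independent and Gaussian. Their covariances are the inner products $\langle hh'\rangle$ of the layer below and $\langle zz'\rangle$ of the layer above.

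**Lemma A.3.** *Uniformly over all coefficients, functions of this type with $|F|\le B$ satisfy*
$$
|\langle F\rangle-\mathsf EF|\prec\sqrt{B\,\mathsf E|F|/M}+B/M .
$$

*Proof.* Sets defined by a fixed Boolean formula of polynomial inequalities in $\omega$ and real parameters form a class of finite VC dimension [20]. For such a class, the relative deviation inequality [21, Theorem 5.1] gives, with probability at least $1-1/M$ and for all its sets,
$$
|\langle1_{\mathcal A}\rangle-\mathsf P(\mathcal A)|\lesssim\sqrt{\mathsf P(\mathcal A)\log M/M}+\log M/M .
$$
Apply this to $\{\pm F>v\}$, integrate over $0<v<B$, and use Cauchy–Schwarz. ∎

In particular, a bound $\prec p$ with $p\ge1/M$ holds for $\mathsf P(\mathcal A)$ if and only if it holds for $\langle1_{\mathcal A}\rangle$. We then say that $\mathcal A$ has *mass* $\prec p$. Gaussian factors are tacitly truncated at $\log M$. With high probability this affects no unit, and it changes the integrals below by less than any power of $M$.

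**Initialization.** We have $u^0=\bar u^0$, and Lemma A.3 gives $\hat Q_l^0\to Q_l$ by induction on $l$. A downward induction gives:

- the covariance of $\bar\tau_l^0$ tends to $T_l$;
- $\tilde e_l^0$ is a combination of the $h_l^0(x_m)$ with coefficients $\prec M^{-1/2}$.

Indeed, $\mathsf E[\xi_k1\{u^0>0\}\bar\tau^0]=0$, so the claim for layer $l+1$ gives $\langle\xi_kz_{l+1}^0\rangle\prec M^{-1/2}$. Lemma A.2 bounds $\|\tilde e_l^0\|_2$, and positive definiteness of $Q_{l+1}$ bounds its coefficients. Lemma A.3 gives the covariance.

## B Proofs for Section 4

Let $1<\varepsilon<3$ and define
$$
\nu=(Ms)^{-1/2},\quad r=\nu+M^{-1/3},\quad \lambda=r^{2/3},\quad
b=\begin{cases}s&(\varepsilon\le7/5),\\ \sqrt\nu&(\varepsilon>7/5),\end{cases}\quad
\psi(\tau)=1+\frac1{|\tau|+s}.
$$
We have $b\gtrsim\max(\sqrt\nu,M^{-1/5})$, and hence $\lambda/b\lesssim\nu^{1/6}+M^{-1/45}$. Thus $s$, $\nu$, $\lambda/b$ and $r^2/\nu$ are negligible. If $\varepsilon>7/5$, so is $s/b$.

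Define the event
$$
\mathcal B^t(x)=\Big\{|u^0(x)|\le|\bar u^t(x)-u^0(x)|+|e^t(x)|+\sum_{j,n}|\kappa_{j,n}|\Big\}.
$$
Outside it, no partial sum of these perturbations changes the sign of $u^0(x)$.

We prove the following claims by induction on $t$, for all hidden layers and all inputs processed at time $t$.

- **(a)** $\|u^t-u^0\|_2\prec\nu$ and $\|e^t\|_2\prec M^{-1/2}$. The coefficient vector of $\bar u^t-u^0$ has norm $\prec\nu$. The event $\mathcal B^t$ has mass $\prec r$.
- **(b)** Eq. (3) holds at time $t$.
- **(c)** $\|\tilde e^t\|_2\prec r$. The coefficient vector of $\bar\tau^t-\bar\tau^0$ has norm $\prec\sqrt r$.
- **(d)** If $\varepsilon>7/5$ and $l\ge2$, then $z_l^t(x_n)$ has $\|\cdot\|_2$-distance $\succ b$ from the span of the other $z_l^j(x)$, $j\le t$.
- **(e)** $\mathsf E\psi(\tau^t(x_n))\prec1$ and $\langle\psi(\tau^t(x_n))\rangle\prec1$.

At each time they are proved in this order. At the final time only (a) and (b) are needed. Claims (a)–(d) hold at $t=0$ by Section A.3. Claims (a) and (b) give $\hat Q_l^t\to Q_l$ and $|g_t|=O_P(1)$, so Lemma A.1 remains applicable. They also give $|a_i^{t+1}-a_i^0|\le s$ for all $i$, with high probability.

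### B.1 Comparison near the singularity, and claim (e)

Fix $l\le L-2$ and $n$, and assume (c) and (d) at time $t$. Abbreviate $\tau^t(x_n)$ as $\tau=\bar\tau+\tilde e$.

If $\varepsilon>7/5$, claim (d) for layer $l+1$ says that $\bar\tau$ has conditional standard deviation $\succ b$ given the other $\bar\tau^j(x)$, $j\le t$. Splitting off an independent Gaussian summand if necessary, we can write
$$
\bar\tau=\mu+\sigma\gamma,\qquad b\prec\sigma\le b. \tag{S.4}
$$
Here $\gamma$ is standard normal and independent of the $\sigma$-field $\mathcal F$ generated by $\mu$, all $\xi$, and these other $\bar\tau^j(x)$. By (S.2), the variables $u^j$, $\tilde e^j$, $1_{\mathcal B^j}$ and all $\tau^j(x)$ other than $\tau$ are $\mathcal F$-measurable for $j\le t$.

If $\varepsilon\le7/5$, let $\mathcal F$ be the full $\sigma$-field.

**Lemma B.1.** *(i) For $\mathcal A\in\mathcal F$, both $\mathsf E[\psi(\tau)1_{\mathcal A}]$ and $\mathsf E[\psi(\bar\tau)1_{\mathcal A}]$ are $\prec\mathsf P(\mathcal A)/b$.*

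*(ii) If $\Phi$ is an $\mathcal F$-measurable random Lipschitz function with $|\Phi|\le\psi$ and $|\Phi'|\le\psi/s$, then $|\mathsf E\Phi(\tau)-\mathsf E\Phi(\bar\tau)|\prec\lambda/b$.*

*Proof.* For $\varepsilon\le7/5$, part (i) follows from $\psi\le2/s$. Otherwise the conditional densities are at most $1/\sigma$, so the conditional means of $\psi$ are $\lesssim\sigma^{-1}\log M$.

For (ii), the event $\{|\tilde e|>\lambda\}$ has mass $\prec r^2/\lambda^2=\lambda$ and is handled by (i). Suppose $|\tilde e|\le\lambda$. If $\varepsilon\le7/5$, then $|\Phi(\tau)-\Phi(\bar\tau)|\lesssim(\lambda/s)\psi(\bar\tau)$. Otherwise the conditional densities of $\tau$ and $\bar\tau$ differ by at most $C\lambda/\sigma$ times the density of $\mathcal N(\mu,4\sigma^2)$. In both cases it remains to average $\psi$ over a Gaussian with variance bounded below, which gives $O(\log M)$. ∎

Taking $\Phi=\psi$ and then applying Lemma A.3 with $B=2/s$ proves (e) for $l\le L-2$. For $l=L-1$, every unit satisfies $\psi(a_i^t)\le2\psi(a_i^0)$, and Lemma A.3 again gives both bounds.

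### B.2 Forward and backward signals: claims (a) and (c)

**Claim (a).** We induct upward in $l$. By (S.3), $|\kappa_{j,n}|\prec M^{-1/2}\psi(\tau^j(x_n))$. Claim (e) at earlier times and $\psi\le2/s$ give
$$
\|\kappa_{j,n}\|_1\prec M^{-1/2},\qquad\|\kappa_{j,n}\|_2\prec\nu .
$$
The coefficient vector of $\bar u_l^t-u_l^0$ has norm $\|h_{l-1}^t-h_{l-1}^0\|_2\prec\nu$.

For $l\ge2$, we have $\|h_{l-1}^t-\phi(\bar u_{l-1}^t)\|_1\prec M^{-1/2}$ and $\mathsf E[\zeta_j\phi(\bar u_{l-1}^t)]=0$. Hence $\langle\zeta_jh_{l-1}^t\rangle\prec M^{-1/2}$, and Lemma A.2 gives $\|e_l^t\|_2\prec M^{-1/2}$. This also proves $\|u_l^t-u_l^0\|_2\prec\nu$.

The event $\mathcal B^t$ is covered by the events $\{|u^0|\le C|V|\}$, where $V$ is one of the perturbations in its definition. For $V=\bar u^t-u^0$ the mass is $\prec\nu$. For $V=e^t$, splitting at $|u^0|=M^{-1/3}$ and using Chebyshev's inequality gives $\prec M^{-1/3}$.

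For $V=\kappa_{j,n}$, first discard $\{|V|>\sqrt r\}$ and $\{|\tilde e^j(x_n)|>\sqrt r\}$. Their masses are $\prec(Mr)^{-1/2}\le r$ and $\prec r$. Two cases remain.

- If $|\bar\tau^j(x_n)|\le2\sqrt r$, then also $|u^0|\lesssim\sqrt r$. This has mass $\prec r$ by independence of $\xi$ and $\zeta$.
- Otherwise $|\tau^j(x_n)|\ge\sqrt r$, which forces $|u^0|\prec(Mr)^{-1/2}\le r$.

This proves (a).

**Claim (c).** It holds for $l=L-1$ by the bound on $a^t-a^0$. Assume it for layer $l+1$. In that layer,
$$
\big|z^t-1\{u^0>0\}\bar\tau^t\big|\le|\tilde e^t|+|\bar\tau^t|1_{\mathcal B^t}.
$$
The right side has $\|\cdot\|_1\prec r$ and $\|\cdot\|_2\prec\sqrt r$. Therefore $\|z_{l+1}^t-z_{l+1}^0\|_2\prec\sqrt r$, which bounds the coefficients of $\bar\tau_l^t-\bar\tau_l^0$. Also $\langle\xi_kz_{l+1}^t\rangle\prec r$, which bounds the error in Lemma A.2.

The rest of $\tilde e_l^t$ is
$$
-\bar cM^{-1/2}\sum_{j<t}\sum_m\langle v_{l+1,m}^jz_{l+1}^t\rangle\,h_l^j(x_m).
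$$
Its norm is $\prec\nu$, because $\|v_{l+1,m}^j\|_2\prec s^{-1/2}$ by (e). ∎

### B.3 The output: claim (b)

Fix an input $x$ and put
$$
p_l=W_l^0(h_{l-1}^t-h_{l-1}^0)/\sqrt M=\bar u_l^t-u_l^0+e_l^t .
$$
We have $p_1=0$ and $\langle z_l^0p_l\rangle=\langle\tau_{l-1}^0(h_{l-1}^t-h_{l-1}^0)\rangle$. Telescoping gives
$$
f_t(x)-f_0(x)=\sum_{l=1}^{L-1}\sqrt M\big\langle\tau_l^0\big[\phi(u_l^0+p_l+\kappa_l)-\phi(u_l^0)-\phi'(u_l^0)p_l\big]\big\rangle+O_P(1/M).
$$
We evaluate one layer.

**Step 1: removing propagated changes.** Deleting $e^t$ changes the bracket by at most $|e^t|1_{\mathcal B^t}$. By Cauchy–Schwarz this costs $\prec\sqrt r$. The bracket then becomes
$$
\big[\phi(\bar u^t)-\phi(u^0)-\phi'(u^0)(\bar u^t-u^0)\big]+\big[\phi(\bar u^t+\kappa)-\phi(\bar u^t)\big].
$$
The first part is a function of $\xi$ of size $\prec\nu$. Its product with $\bar\tau^0$ has mean zero, and $\tau^0-\bar\tau^0$ has entries $\prec M^{-1/2}$. By Lemma A.3 it contributes $\prec\nu$.

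For the second part, Lemma A.3 and (e) replace the average by
$$
\sqrt M\,\mathsf E\,\tau^0(x)\big[\phi(\bar u^t+\kappa)-\phi(\bar u^t)\big] \tag{S.5}
$$
at cost $\prec\nu$. In Steps 2–4 let $l\le L-2$.

**Step 2: separating the updates.** We replace the bracket in (S.5) by $\sum_{j,n}[\phi(\bar u^t+\kappa_{j,n})-\phi(\bar u^t)]$. The error vanishes outside $\mathcal B^t$. Singling out the largest update bounds it by a constant times the sum of the pairwise minima of the $|\kappa_{j,n}|$.

For one pair, let $\psi_1,\psi_2$ be the corresponding values of $\psi$, with the first not later in time than the second. By Markov's inequality and Lemma B.1(i),
$$
\mathsf E\big[1_{\mathcal B^t}\min(\psi_1,\psi_2)\big]\le\frac{\mathsf P(\mathcal B^t)}\lambda+\mathsf E\big[\psi_21\{\psi_1>1/\lambda\}\big]\prec\frac r\lambda+\frac\lambda b .
$$
This is negligible.

**Step 3: freezing the active set.** In $\kappa_{j,n}$, replace $\beta$ by $\beta^*=\hat Q_l^j(S,S)^{-1}\mathbf e_n$, where $S$ is the unit's active set at time $0$. Put $\beta^*=0$ if $n\notin S$. By Lemma A.1, the change in $\sqrt M\kappa_{j,n}$ is $\prec\psi(\tau^j(x_n))$ times
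$$
s+\sum_m1_{\mathcal B^j(x_m)}+\sum_{m\ne n}\Big(1\{|\tilde e^j(x_m)|>\lambda\}+1\{|\bar\tau^j(x_m)|\le\lambda+\sqrt s\}\Big).
$$
By (e) and Lemma B.1(i), all terms except the last have negligible expectation. For the last, Lemma B.1(ii) replaces $\tau^j(x_n)$ by $\bar\tau^j(x_n)$. The pair $(\bar\tau^j(x_n),\bar\tau^j(x_m))$ has bounded density, since its covariance tends to a submatrix of $T_l$. The resulting expectation is $\prec\lambda+\sqrt s$.

**Step 4: Gaussian regression.** Put $A=-\bar c\,g_{j,n}\,q^\top\beta^*$. It remains to evaluate $\mathsf E[\tau^0(x)\Phi(\tau^j(x_n))]$, where
$$
\Phi(\tau)=\sqrt M\Big[\phi\Big(\bar u^t+\frac A{\sqrt M}\frac{\tau}{\tau^2+s^2\beta_n^*}\Big)-\phi(\bar u^t)\Big].
$$
This function depends on $\omega$ only through $\xi$. It satisfies $|\Phi|\prec(|\tau|+s)^{-1}$ and $|\Phi'|\prec(|\tau|+s)^{-2}$.

Apply Lemma B.1(ii) to $\tau^0(x)\Phi(\cdot)$. In the case $j=0$, $x=x_n$, apply it to $\tau\mapsto\tau\Phi(\tau)$ instead. Then replace $\tau^0(x)$ by $\bar\tau^0(x)$. With $\bar\tau=\bar\tau^j(x_n)$, we obtain up to a negligible error
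$$
\mathsf E[\bar\tau^0(x)\Phi(\bar\tau)]=\hat R\;\mathsf E[\bar\tau\Phi(\bar\tau)],
$$
where $\hat R$ is the regression coefficient of $\bar\tau^0(x)$ on $\bar\tau$. By (c), $\hat R\to R_l(x,x_n)$.

The singularity has now disappeared, since $|\bar\tau\Phi(\bar\tau)|\le|A|$. Moreover, $\bar\tau\Phi(\bar\tau)-A1\{u^0(x)>0\}\to0$ in $\mathsf P$-probability. The term therefore equals
$$
-\bar c\,g_{j,n}\,R_l(x,x_n)\,\mathbb E\,w_{l,n}(x)+o_P(1). \tag{S.6}
$$

**The last hidden layer.** Here $\tau^j=a^j$ for every input, and $|a^j-a^0|\le s$ outside an event of mass $\prec1/M$. That event contributes $\prec1/(Ms)$ to (S.5). Elsewhere the integrand is uniformly $O_P(1)$ by (S.3).

Discard $\{|a^0|\le\sqrt s\}$ and the events $\mathcal B^j$, $j\le t$, all of vanishing mass. On the remainder, the integrand is $\sum_{j,n}A1\{u^0(x)>0\}+o_P(1)$. This gives (S.6) with $R_{L-1}=1$.

Summing over layers yields
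$$
f_t(x)-f_0(x)=-c\sum_{j<t}K(x,X)g_j+o_P(1).
$$
Since $g_j=(1-c)^jg_0+o_P(1)$ for $j<t$, claim (b) follows. ∎

### B.4 Fresh randomness: claim (d)

Let $\varepsilon>7/5$. We prove (d) at time $t+1$, using all claims up to time $t$ and (a)–(c) at time $t+1$.

The variable $f_0(x_n)$ has a nondegenerate Gaussian limit. Thus (b) gives $|g_{t,n}|\succ1$ if $c\ne1$ or $t=0$. This is the only use of the restriction on $c=1$ in Theorem 4.1.

**Step 1: a new forward direction.** We show that, for $l\le L-2$,
$$
\operatorname{dist}\big(h_l^{t+1}(x_n),\ \operatorname{span}\{h_l^j(x):j\le t\}\big)\succ\nu. \tag{S.7}
$$
Use (S.4) for $\tau=\tau_l^t(x_n)$. Let $D$ be $h_l^{t+1}(x_n)$ minus its projection onto the span. The projection is $\mathcal F$-measurable.

Let $d$ be the coefficient of $z^t(x_n)$ in $e^{t+1}(x_n)$. By (a) and (d), $|d|\prec M^{-1/2}/b$. We can write
$$
u^{t+1}(x_n)=u^*+d\,z^t(x_n)+\sum_m\kappa_{t,m},
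$$
where $u^*$ is $\mathcal F$-measurable and $\|u^*-u^0(x_n)\|_2\prec\nu+M^{-1/2}/b\lesssim b$.

Consider the $\mathcal F$-event
$$
|\mu|\le\sigma,\qquad u^0(x_m)\ge1\ \ (1\le m\le N),\qquad \bar\tau^t(x_m)\ge2\ \ (1\le m\le N,\ m\ne n).
$$
Its probability is $\gtrsim\sigma$, because $Q_l$ and $T_l$ are positive definite on $X$. Remove from it the events $\mathcal B^t(x_m)$, $\{|\tilde e^t(x_m)|>\lambda\}$ and $\{|u^*-u^0(x_n)|>1/2\}$. They have total mass $\prec\lambda+b^2$, so the remainder $\mathcal A\in\mathcal F$ still has probability $\gtrsim\sigma$.

On $\mathcal A$, all training samples are active at time $t$, and $\tau^t(x_m)\ge1$ for $m\ne n$. The conditional density of $\tau$ is $\gtrsim1/\sigma$ on $[-2s,2s]$.

Regard $u^{t+1}(x_n)$ as a function of $\tau$. By Lemma A.1, its even part is $u^*+\sum_{m\ne n}\kappa_{t,m}$, which is positive on $\mathcal A$. Its odd part is $d\tau+\kappa_{t,n}$, and $q^\top\beta=1+o_P(1)$ in $\kappa_{t,n}$. For $\tau\in[s,2s]$, we have $|d\tau|\prec M^{-1/2}$ and $|\kappa_{t,n}|\succ M^{-1/2}/s$.

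Since $|\phi(v+w)-\phi(v-w)|\ge|w|$ for $v\ge0$, it follows that
$$
|D(\tau)-D(-\tau)|\succ M^{-1/2}/s .
$$
At least one of the two values is large. Thus, for each $\delta>0$,
$$
\mathsf P\big(|D|\ge M^{-1/2-\delta}/s\big)\gtrsim\sigma\cdot s/\sigma=s .
$$
Because $1/(Ms)$ is negligible, Lemma A.3 transfers this bound to the fraction of units. Hence $\|D\|_2^2\succ1/(Ms)=\nu^2$, proving (S.7).

**Step 2: reviving inactive units.** Let $2\le l\le L-1$. Denote by $\xi'$ the coordinates of $\xi$ created up to time $t$, and by $\xi''$ those created at time $t+1$. Fix a small $\delta>0$ and put $\nu_-=M^{-\delta}\nu$.

With high probability, all coefficient vectors of $\bar u^j-u^0$, $j\le t+1$, have norm at most $M^\delta\nu$. By (S.7) for layer $l-1$, the coefficient vector $\mathsf c''$ of $\xi''$ in $\bar u^{t+1}(x_n)$ has norm at least $\nu_-$. Consider the event
$$
|\xi'|\le M^{-2\delta},\qquad u^0(x_n)\in[-3\nu_-,-2\nu_-],\qquad u^0(x_m)\le-M^{-3\delta}\ \ (0\le m\le N,\ m\ne n),
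$$
$$
|\xi''|\le6,\qquad \mathsf c''\cdot\xi''\ge5\nu_-,\qquad\bar\tau^{t+1}(x_n)\ge2 .
$$
The first line has probability at least $M^{-C\delta}\nu$, since $Q_l$ is positive definite on all inputs. The second line is independent of the first and has probability bounded below.

On this event, all $\bar u^j(x)$ with $j\le t$ are negative, and at time $t+1$ only $\bar u^{t+1}(x_n)$ is positive. The terms $\kappa$ and $e$ in (S.2) vanish at a unit as long as all its earlier $z$ vanish. By induction on $j$, we therefore have $u^j=\bar u^j$ exactly for $j\le t+1$.

Finally remove $\{|\tilde e^{t+1}(x_n)|>1\}$, whose mass $\prec r^2$ is negligible relative to $\nu$. Since $\delta$ is arbitrary, Lemma A.3 shows that a fraction $\succ\nu$ of the units have $z^{t+1}(x_n)\ge1$ and all other $z^j(x)=0$. The distance in (d) is thus $\succ\sqrt\nu=b$.

This closes the induction and proves Theorem 4.1. ∎

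### B.5 Proof of Proposition 4.2

Let $\varepsilon<1$. With high probability, all weight matrices have operator norm $O(\sqrt M)$ throughout the unit ball around $\theta_0$. In this ball $f$ is $O(1)$-Lipschitz and $J$ is bounded. Each step has length at most $\eta\rho^{-1}|\nabla\mathcal L|=O_P(M^{\varepsilon-1})$, which proves the first claim.

Let $\varepsilon=1$. Then $s^2=N$ and $\psi$ is bounded. At $t=1$, the proof of (a) and Step 1 of Section B.3 apply with $\nu\asymp M^{-1/2}$. The integrand in (S.5) is $\prec1$, and its bracket equals $\phi'(u^0)\kappa$ outside $\mathcal B^1$. Hence the claim holds with
$$
H=\frac2{L-1}\sum_{l=1}^{L-1}\mathbb E\big[Z_lQ_lZ_l(Z_lQ_lZ_l+NI)^{-1}\big].
$$
Here $Z_l=\operatorname{diag}(1\{U_l>0\}V_l)$ on $X$, and $V_l\sim\mathcal N(0,T_l)$ is independent of $U_l$. Each matrix inside the expectation is at most $\operatorname{diag}(1\{U_l>0\})$, and strictly smaller when all samples are active. Thus $I-H$ is positive definite. ∎

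## C Proofs for Section 5

### C.1 Units with small signals

All signals in this subsection are at time $0$. For $l\le L-2$, let $\mathcal G_l$ contain everything computed before $\tau_l$, including the forward pass and $g_0$.

**Lemma C.1.** *Conditionally on $\mathcal G_l$, the points $(M\tau_{l,i}(x_n),u_{l,i},\tau_{l,i}(x_0))$ converge to a Poisson process with intensity*
$$
\frac{dp}{\sqrt{2\pi T}}\otimes\mathcal N(0,Q_l)\otimes\mathcal N\big(0,T(1-R_l(x_0,x_n)^2)\big),
$$
*where $T=2^{-(L-1-l)}$ is the diagonal value of $T_l$. The limits for different $(l,n)$ are independent. Moreover, on an event in $\mathcal G_l$ of probability tending to one, $p_i=M\tau_{l,i}(x_n)$ satisfies*
$$
\mathbb P\big(\min_i|p_i|\le\delta\mid\mathcal G_l\big)\lesssim\delta,\qquad\mathbb E\Big[\sum_ip_i^{-2}1\{|p_i|>\Lambda\}\Bigm|\mathcal G_l\Big]\lesssim1/\Lambda. \tag{S.8}
$$
*Also $\langle1/|\tau_l(x_n)|\rangle\prec1$. These three bounds hold unconditionally for $l=L-1$.*

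*Proof.* Let $P$ project onto the span of the $h_l^0(x)$. By the proof of Lemma A.2, $\tau_l=P\tau_l+(I-P)\bar\tau_l$, where $P\tau_l$ is $\mathcal G_l$-measurable. Section A.3 gives $\|P\tau_l\|_\infty\prec M^{-1/2}$ and $\max_{i,j}|P_{ij}|\prec1/M$.

Therefore any fixed number of distinct units have conditionally Gaussian signals. Their means and covariances converge, uniformly in the choice of units, to those of independent $\mathcal N(0,T_l)$ vectors. Since $T_l$ is positive definite, the densities converge as well.

The empirical law of the $u_{l,i}$ tends to $\mathcal N(0,Q_l)$. Hence all mixed factorial moments of counts in bounded continuity rectangles converge to those of the stated processes. A unit has two training signals of order $1/M$ with probability $O(M^{-2})$, so the limits for different $n$ are independent. The conditional limits are nonrandom, which gives independence across layers.

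The last three bounds follow by integrating against the bounded one-dimensional densities. For the third, first restrict to $\min_i|\tau_{l,i}(x_n)|\ge M^{-2}$. ∎

### C.2 Proof of Theorem 5.1

The output unit contributes $O_P(1)$ to $\bar\Theta$. On the training samples, a hidden unit contributes $Z\hat QZ(Z\hat QZ+s^2I)^{-1}$, which has norm at most $1$. If all its signals exceed $\sqrt s$ in absolute value, this matrix is within $O(s)$ of $\operatorname{diag}(1\{u(x_n)>0\})$. When $s\to0$, the remaining units form a vanishing fraction. Each layer average therefore tends to $I/2$, which proves isotropy.

At $\rho=0$, Lemma A.1 gives
$$
\frac{\bar\Theta(x_0,x_n)}\alpha=\frac2{L-1}\sum_{l=1}^{L-1}\Big\langle\hat w_{l,n}\,\frac{\tau_l(x_0)}{\tau_l(x_n)}\Big\rangle+o_P(1).
$$
Here $\hat w_{l,n}$ is $w_{l,n}(x_0)$ with empirical kernels and actual pre-activations, and is bounded with high probability. For $l=L-1$ the ratio equals $1$.

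For $l\le L-2$, write $\tau_l(x_0)=\hat R\tau_l(x_n)+\tau^\perp$, where $\hat R\to R_l(x_0,x_n)$ is the regression coefficient of the Gaussian parts. The regression terms and the last hidden layer together converge to $K(x_0,x_n)$. What remains in layer $l$ is
$$
\sum_i\hat w_{l,n,i}\,\tau_i^\perp/p_i .
$$

Given $\mathcal G_l$ and $\tau_l(x_n)$, the vector $\tau^\perp$ is Gaussian, with mean entries $\prec M^{-1/2}$ and covariance at most $CI$. The terms with $|p_i|>\Lambda$ thus have total conditional mean $\prec M^{-1/2}$ and conditional variance $O_P(1/\Lambda)$ by (S.8).

The terms with $|p_i|\le\Lambda$ converge to the corresponding Poisson sum. Letting $\Lambda\to\infty$, the logarithm of the limiting characteristic function at $k$ is
$$
-\frac1{\sqrt{2\pi T}}\,\mathbb E\int_{\mathbb R}\Big(1-\cos\frac{k\,w_{l,n}\tau^\perp}{p}\Big)dp=-|k|\sqrt{1-R_l^2}\;\mathbb E|w_{l,n}| .
$$
We used $\int(1-\cos(v/p))\,dp=\pi|v|$ and $\mathbb E|\tau^\perp|=\sqrt{2T(1-R_l^2)/\pi}$. The limits are independent Cauchy variables, and their scales add over $l$. ∎

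### C.3 Proof of Theorem 5.2

Now $Ms=O(1)$. At time $1$ we run only the forward pass on $x=x_n$, and omit this argument.

**Step 1: forward bounds.** Put $Y_l^2=\sum_{m,i}(M\tau_{l,i}^0(x_m))^{-2}$, which is $O_P(1)$ by (S.8). By (S.3),
$$
|\kappa_l|\lesssim M^{-1/2}|g_0|\,\|h_{l-1}^1\|_2\sum_m|\tau_l^0(x_m)|^{-1}.
$$
Since $W_l^0$ has operator norm $O(\sqrt M)$, induction gives
$$
\|h_l^1\|_2\lesssim(1+|g_0|Y_l)\|h_{l-1}^1\|_2=O_P(1),\qquad\|\kappa_l\|_1\prec M^{-1/2}. \tag{S.9}
$$
The bound on $e$ in Section B.2 uses only these estimates. Thus $\|e_l^1\|_2\prec M^{-1/2}$ and $\|h_l^1-\phi(\bar u_l^1)\|_1\prec M^{-1/2}$.

For centered jointly Gaussian $U,V$, symmetry gives $\mathbb E\phi(U)\phi(V)\ge\frac12\mathbb EUV$. By Lemma A.3,
$$
\langle h_l^0h_l^1\rangle\ge\tfrac12\langle h_{l-1}^0h_{l-1}^1\rangle-o_P(1).
$$
Since $Q_{l+1}(x,x)=Q_l(x,x)/2$, it follows that
$$
\langle h_{l-1}^0h_{l-1}^1\rangle\ge Q_l(x,x)-o_P(1). \tag{S.10}
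$$

**Step 2: a large activation.** Let $l=L-2$. Decompose $h_l^1$ into its projection onto the span of the initial activations and an orthogonal part, with norms $\chi$ and $\sigma$ respectively.

This span has a $\|\cdot\|_2$-orthonormal basis with entries $\prec1$. Hence the projection has entries $\prec1$, and the $\|\cdot\|_1$ bound in Step 1 gives
$$
\chi\le\|\phi(\bar u_l^1)\|_2+o_P(1)\le\|h_{l-1}^1\|_2+o_P(1). \tag{S.11}
$$
The entries of $\bar u_l^1$ and $e_l^1$ are also $\prec1$. Therefore $\sigma\ge M^{-1/2}\max_i\kappa_{l,i}-o_P(1)$.

Take a unit with active training set $\{n\}$ and $p:=-\operatorname{sign}(g_{0,n})M\tau_{l,i}^0(x_n)>0$. Eqs. (S.3) and (S.10) give
$$
\sigma\ge\bar c\,|g_{0,n}|\,\frac{p}{p^2+(Ms)^2/\hat Q_l^0(x,x)}-o_P(1). \tag{S.12}
$$
By Lemma C.1, such a unit exists with $p\in[1,\Lambda]$ with limiting probability tending to one as $\Lambda\to\infty$. Thus $\chi$, $\sigma$ and $1/\sigma$ are all $O_P(1)$.

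**Step 3: resampling of the output.** Let $\mathcal G$ contain everything computed before the last product $W_{L-1}^0h_{L-2}^1$. By the proof of Lemma A.2,
$$
u_{L-1}^1=\mu+\sigma(I-P)\xi,
$$
where $\mu$ is $\mathcal G$-measurable, $\xi$ is a fresh standard Gaussian vector, and $P$ projects onto the span of the $z_{L-1}^0$. That span also has an orthonormal basis with entries $\prec1$, so $\|P\xi\|_\infty\prec M^{-1/2}$. Comparing with (S.2) gives $\|\mu\|_1\le\chi+o_P(1)$.

We have $f_1=\sqrt M\langle a^0\phi(u_{L-1}^1)\rangle+o_P(1)$. Expand this to first order in $\sigma P\xi$. The remainder has entries $\prec M^{-1/2}$ and is supported on a fraction $\prec M^{-1/2}$ of the units, so its contribution is negligible.

The linear term involves the inner products of $a^0\phi'(\mu+\sigma\xi)$ with the basis vectors. These are within $\prec M^{-1/2}$ of their conditional means. Consequently,
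$$
f_1=\frac1{\sqrt M}\sum_i\big[a_i^0\phi(\mu_i+\sigma\xi_i)-d_i\xi_i\big]+o_P(1) \tag{S.13}
$$
for a $\mathcal G$-measurable vector $d$ with $\|d\|_\infty\prec1$.

The summands are conditionally independent. Let $\mathsf n$ be the standard normal density. The covariance of the $i$-th bracket with $\xi_i^2-1$ is $a_i^0\sigma\,\mathsf n(\mu_i/\sigma)$, so its variance is at least half the square of this number.

With high probability, at least half of the units have $|\mu_i|\le2(\chi+1)$, and at least three fifths have $|a_i^0|\ge1/2$. The conditional standard deviation $\Sigma$ of the sum in (S.13) therefore satisfies
$$
\Sigma\gtrsim\sigma\,\mathsf n\big(2(\chi+1)/\sigma\big). \tag{S.14}
$$
In particular, $1/\Sigma=O_P(1)$.

The centered third absolute moments of the brackets are $\prec1$. By the Berry–Esseen theorem, the conditional law of the sum is within $o_P(1)$, in Kolmogorov distance, of a Gaussian with standard deviation $\Sigma$. Both choices of $y^*$ are $\mathcal G$-measurable, so
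$$
\limsup_M\mathbb P(|f_1-y^*|\le\delta)\le\limsup_M\mathbb E\min(1,2\delta/\Sigma).
$$
The right side tends to zero as $\delta\downarrow0$. This proves (i).

**Step 4: the tail.** Suppose $Ms\to0$, and fix a large constant $C$. Consider the following three events.

1. $|g_{0,n}|\ge1$ and $|g_0|\le C$.
2. Layer $L-2$ has a unit as in (S.12) with $p\in[1/(2\Lambda),1/\Lambda]$.
3. $Y_l\le C$ for all $l<L-2$.

They are revealed in this order. By Lemma C.1, their intersection has limiting lower probability $\gtrsim1/\Lambda$ for $\Lambda\ge1$.

On the intersection, (S.9) and (S.11) bound $\chi$ by a constant independent of $\Lambda$, while (S.12) gives $\sigma\ge\bar c\Lambda/2$. For large $\Lambda$, (S.14) yields $\Sigma\gtrsim\Lambda$. A Gaussian variable is farther than one standard deviation from any given point with probability at least $0.3$. Rescaling $\Lambda$ and decreasing $c_0$ proves the tail bound for all $\Lambda\ge1$.

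Finally, Fatou's lemma gives
$$
\liminf_M\mathbb E|f_1(x_n)-y_n|\ge\int_1^\infty\frac{c_0}{\Lambda}\,d\Lambda=\infty ,
$$
and hence $\mathbb E\,\mathcal L(\theta_1)\to\infty$. ∎
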